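# ADAPTIVE STOCHASTIC APPROXIMATION IN HILBERT SPACE: A DICHOTOMY FOR THE COST

Claude

*Autonomous unpublished manuscript*

We determine when stochastic approximation in a separable Hilbert space can be efficient for estimation and control at once. The response function is Borel, has a well-separated root, and is differentiable there with an unknown invertible derivative. The errors are i.i.d. with finite variance. For an arbitrary class of derivatives there are two possibilities. Either a single procedure attains the normal limit, the law of the iterated logarithm and the logarithmic cost of the case of a known derivative, or no nonrandomized procedure guarantees any prescribed sublinear order of cost, even without errors. For classes invariant under orthogonal changes of coordinates, the first possibility occurs exactly when no spectrum in the class separates zero from infinity.

## 1. Introduction

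Let $H$ be a real separable Hilbert space, and suppose that responses follow the regression model

$$Y_n=f(X_n)+\varepsilon_n,\qquad n=1,2,\dots. \tag{1.1}$$

Here $f\colon H\to H$ is an unknown Borel function. The errors are i.i.d. with mean zero, $E|\varepsilon_1|^2<\infty$ and unknown covariance operator $\Sigma$. We call $f$ *regular*, with root $\theta$ and derivative $B$, if $B$ is a bounded invertible operator, $f(\theta)=0$, and

$$f(x)=B(x-\theta)+o(|x-\theta|)\quad\text{as }x\to\theta, \tag{1.2}$$

$$\inf\{|f(x)|:|x-\theta|\ge\delta\}>0\quad\text{for every }\delta>0. \tag{1.3}$$

A *procedure* consists of nonrandomized Borel rules for the levels $X_n=X_n(Y_1,\dots,Y_{n-1})$ and the estimates $\hat\theta_n=\hat\theta_n(Y_1,\dots,Y_n)$. Its *cost* is

$$K_n=\sum_{i=1}^n(X_i-\theta)\otimes(X_i-\theta),\qquad \operatorname{tr}K_n=\sum_{i=1}^n|X_i-\theta|^2 .$$

If $f$ is linear and $B$ is known, the Robbins–Monro (1951) recursion $X_{n+1}=X_n-n^{-1}B^{-1}Y_n$ gives $X_{n+1}=\theta-B^{-1}\bar\varepsilon_n$. With $\hat\theta_n=X_{n+1}$ and $V=B^{-1}\Sigma(B^{-1})^*$, it has the following properties:

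$$\sqrt n(\hat\theta_n-\theta)\to N(0,V)\quad\text{in distribution}; \tag{1.4}$$

$$\begin{gathered}(n/2\log\log n)^{1/2}(\hat\theta_n-\theta)\text{ is a.s. relatively compact,}\\ \text{with cluster set }\{V^{1/2}x:|x|\le1\};\end{gathered} \tag{1.5}$$

$$K_n/\log n\to V\quad\text{a.s. in trace norm}. \tag{1.6}$$

A procedure with these three properties is called *efficient*. Lai and Robbins (1979) showed that on the line efficiency does not require knowledge of $B$. Wei (1987) proved this in $R^p$, using a design of the type introduced by Venter (1967). His global condition on the Jacobian admits every nonsingular linear function, so the direction of adjustment need not be known. His Remark 1 notes that the argument identifying $B^{-1}$ as the best gain extends to infinite dimensions. This leaves the question of whether the performance of that gain can be attained there when $B$ is unknown.

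The finite-dimensional theory rests on estimating $B$ consistently in norm. In Hilbert space that is impossible, even for positive operators (Remark 2). Robbins–Monro processes with prescribed gains in infinite dimensions have been studied by Walk (1977), Yin and Zhu (1990), and Karandikar and Rao (2024), among others. The averaging method of Polyak and Juditsky (1992) gives efficient estimates without estimating $B$; see Cardot, Cénac and Zitt (2013) for a Hilbert space instance. Its slowly decreasing gains, however, make the cost grow like a power of $n$. Mou, Khamaru, Wainwright, Bartlett and Jordan (2022) obtain locally optimal estimation bounds for contractions in Banach spaces. We know of no earlier result giving (1.6) for an unknown operator in infinite dimensions.

In this paper we characterize the classes $\mathscr B$ of invertible operators for which one procedure is efficient for every regular $f$ with derivative in $\mathscr B$ and every error distribution as above.

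First, the weakest guarantee of a rate already implies full efficiency. Suppose that, for some sequence $\gamma_n=o(n)$, some procedure has $\operatorname{tr}K_n=O(\gamma_n)$ for all these $f$ when the errors vanish. Then an efficient procedure exists (Theorem 3). Both properties are equivalent to a condition on solving $Bu=v$ roughly from finitely many evaluations of $B$.

Second, the condition is spectral when no coordinates are distinguished. Let

$$\mathscr S=\{B:\ 0\text{ lies in the unbounded component of }\mathbb C\setminus\sigma(B)\},$$

where $\sigma(B)$ is the spectrum of the complexification of $B$. One procedure is efficient on all of $\mathscr S$, and $\mathscr S$ is the largest orthogonally invariant class with this property. It contains every invertible self-adjoint operator, definite or not, and every strongly monotone operator. By the analytic Fredholm theorem it also contains their invertible compact perturbations. In finite dimensions it contains all nonsingular matrices, so (1.2) and (1.3) suffice there. It does not contain the bilateral shift.

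Section 2 treats the solvability condition and the spectrum. Section 3 contains lemmas on the errors and on a pilot experiment. The efficient procedure is constructed in Section 4, and the characterization is completed in Section 5.

## 2. Solvers and the spectrum of the derivative

Fix an orthonormal basis $e_1,e_2,\dots$. Let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$, with $P_0=0$ and $P_k=I$ for $k\ge\dim H$. Put $Q_k=I-P_k$.

A *solver* of length $d$ is a Borel rule of the following kind. It is given a unit vector $v$. It chooses at most $d$ questions $u_1,u_2,\dots$ in the closed unit ball and receives answers $z_1,z_2,\dots\in H$. Each question may depend on $v$ and the earlier answers. It then returns a vector $u$.

The solver *solves* $B$ if there is a tolerance $\delta_0>0$ such that

$$|Bu-v|\le 1/8 \tag{2.1}$$

for every unit vector $v$ and all answers satisfying $|z_i-Bu_i|\le\delta_0$. A class $\mathscr B$ is *solvable* if some countable family of solvers contains, for each $B\in\mathscr B$, a member that solves $B$.

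**THEOREM 1.** (i) *The class $\mathscr S$ is solvable.*

(ii) *Let $B\notin\mathscr S$ be invertible. Fix a procedure, positive numbers $\gamma_n=o(n)$, and a discrete error distribution, possibly the point mass at zero. There are an orthogonal operator $U$ and a point $\theta$ such that, for $f(x)=U^{-1}BU(x-\theta)$,*

$$\limsup_{n\to\infty}\ \operatorname{tr}K_n/\gamma_n=\infty\quad a.s.$$

For (ii) we need a real version of a result of Müller and Tomilov (2018) on numerical ranges of powers. Note that the hypothesis of (ii) forces $\dim H=\infty$.

**LEMMA 1.** *Let $B\notin\mathscr S$ be invertible. For every $d$ and every finite-dimensional subspace $F$, there is a unit vector $v\perp F$ with $\langle B^kv,v\rangle=0$ for $1\le k\le d$.*

**PROOF.** Put $\mu(v)=(\langle B^kv,v\rangle)_{1\le k\le d}$. Let $W\subset R^d$ be the set of limits of $\mu(v_n)$ along weakly null sequences of unit vectors. We first show that $0$ is interior to the convex hull of $W$.

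If it is not, separation gives a nonzero real polynomial $\pi$ with $\pi(0)=0$ such that

$$\liminf\langle\pi(B)v_n,v_n\rangle\ge0 \tag{2.2}$$

for every weakly null sequence $v_n$. Let $\Omega$ be the unbounded component of $\mathbb C\setminus\sigma(B)$. By hypothesis $0$ is interior to $\mathbb C\setminus\Omega$. Let $G$ be the component of this interior that contains $0$.

Every $z\in\partial G$ lies in $\partial\Omega\subset\partial\sigma(B)$. It is not isolated in $\sigma(B)$, since otherwise a punctured disc about $z$ would lie in $\Omega$. At a nonisolated boundary point of the spectrum there is a weakly null sequence of complex unit vectors $x_n$ with $(B-z)x_n\to0$ [Conway (1990), XI.2.3 and XI.6.8]. Applying (2.2) to the real and imaginary parts of $x_n$ gives $\operatorname{Re}\pi(z)\ge0$. Thus $\operatorname{Re}\pi\ge0$ on $\partial G$ while $\pi(0)=0$, contrary to the minimum principle.

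Hence $0$ is interior to the convex hull of finitely many points $w_1,\dots,w_q$ of $W$. This persists under small changes of these points. Projection onto a subspace of finite codimension changes a weakly null sequence by $o(1)$. We can therefore choose successively unit vectors $v_i\perp F$, with $\mu(v_i)$ as close to $w_i$ as we wish, such that $v_i$ is orthogonal to $B^kv_l$ and $B^{*k}v_l$ for $l<i$ and $0\le k\le d$. Take convex weights $\lambda_i$ with $\sum\lambda_i\mu(v_i)=0$, and put $v=\sum\lambda_i^{1/2}v_i$. □

**PROOF OF THEOREM 1.** (i) Let $B\in\mathscr S$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on a neighborhood of $\sigma(B)$. Hence $B^{-1}$ is a norm limit of polynomials in $B$. Since $B$ is real, some polynomial $q$ with real rational coefficients satisfies $\|Bq(B)-I\|\le1/16$.

Let the solver compute $q(B)v$ by Horner's rule. It obtains each product $Bw$ by asking the question $w/|w|$ and multiplying the answer by $|w|$. Here and below $0/|0|$ means $0$. The resulting error tends to zero with $\delta_0$, uniformly in $v$. There are countably many such solvers.

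(ii) Choose $n_1<n_2<\cdots$ with $4^{-s}n_s\ge s\gamma_{n_s}$. Put $d_0=0$ and $d_s=n_1+\dots+n_s$. Choose unit vectors $v_1,h_1,v_2,h_2,\dots$ in this order. Each of $v_s,h_s$ is to be orthogonal to $B^kw$ and $B^{*k}w$ whenever $0\le k\le d_s$ and $w$ is a previously chosen vector or one of $e_1,\dots,e_{s-1}$. In addition, $v_s$ is to satisfy Lemma 1 with $d=d_s$.

Put $b=\sum2^{-s}v_s$. Let $L(d,s)$ be the algebraic span of

$$B^kw,\qquad 0\le k\le d,\quad w\in\{b,e_1,\dots,e_{s-1},h_1,h_2,\dots\}.$$

By construction $\langle b,v_s\rangle=2^{-s}$ and $v_s\perp BL(d_s-1,s)$. Consequently

$$|Bx-b|\ge2^{-s}\quad\text{for all }x\in L(d_s-1,s). \tag{2.3}$$

We define $U$ as an isometry between increasing finite-dimensional subspaces, starting with $Ue_1=b/|b|$. The response function will be $f(x)=U^{-1}(BUx-b)$. Two kinds of extension are used. To add a vector to the domain, send its new orthonormal direction to a unit vector in $\operatorname{span}\{h_1,h_2,\dots\}$ orthogonal to the present range. To add a vector to the range, give its new direction any unit preimage orthogonal to the present domain.

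Suppose that the range lies in $L(d_{s-1},s)$ at the beginning of stage $s$. Select finitely many error strings of length $n_s$ with total probability at least $1-2^{-s}$. For $i=1,\dots,n_s$ in turn, do the following.

1. Add to the domain the levels $X_i$ that arise from the selected strings.
2. Add to the range the corresponding vectors $BUX_i$.

This fixes $f(X_i)$, and hence the next level, for each string. After the first operation the range lies in $L(d_{s-1}+i-1,s)$, and after the second it lies in $L(d_{s-1}+i,s)$. End the stage by adding $e_s$ to both the domain and the range. The range then lies in $L(d_s,s+1)$, as required for the next stage.

The limiting isometry has dense domain and dense range, so it extends to an orthogonal operator. Put $\theta=U^{-1}B^{-1}b$. On the strings selected at stage $s$, (2.3) gives $|X_i-\theta|\ge2^{-s}/\|B\|$ for all $i\le n_s$. Hence $\operatorname{tr}K_{n_s}\ge s\gamma_{n_s}/\|B\|^2$ on these strings. The Borel–Cantelli lemma completes the proof. □

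**REMARK 1.** The condition defining $\mathscr S$ is familiar from polynomial iteration [Nevanlinna (1993)]. Choosing a rotation as the questions arrive is a device from the complexity theory of linear equations [Nemirovsky (1992)]. Dereziński, Epperly and Meyer (2026) give finite-dimensional lower bounds for algorithms without access to the transpose. A linear function with orthogonal derivative satisfies conditions (4.9) and (4.10) of Wei (1987). Taking $B$ to be the bilateral shift in Theorem 1(ii) shows that in Hilbert space these conditions guarantee no sublinear order of cost.

**REMARK 2.** No estimate $\hat B_n$ is norm consistent on all self-adjoint operators with spectrum in $\{1,2\}$ when $\dim H=\infty$. To see this, take $f(x)=Bx$ and zero errors, and build an orthonormal system of eigenvectors as the procedure runs. At time $n$, enlarge the system so that its span contains $X_n$, using the eigenvalue 1. This determines $\hat B_n$. Then add a further vector $g$, choosing its eigenvalue in $\{1,2\}$ so that $|\hat B_ng-Bg|\ge1/2$. Finally let $B$ be the identity on the orthogonal complement of the system.

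## 3. Some lemmas

Write $S_n=\varepsilon_1+\dots+\varepsilon_n$ and $\tau_k^2=E|Q_k\varepsilon_1|^2$, so that $\tau_k\downarrow0$. We use two classical results for i.i.d. centered vectors with finite second moment in $H$ [Ledoux and Talagrand (1991), Chapters 8 and 10]. First, $S_n/\sqrt n\to N(0,\Sigma)$ in distribution. Second, $S_n/(2n\log\log n)^{1/2}$ is a.s. relatively compact with cluster set $\{\Sigma^{1/2}x:|x|\le1\}$.

Call a nonnegative random sequence $(w_j)$ *$\delta$-small* if $\sup_jEw_j^2\le\delta^2$ and, almost surely,

$$\limsup_j\frac{w_j^2}{\log j}\le\delta^2,\qquad \limsup_J\frac1J\sum_{j\le J}w_j^2\le\delta^2 .$$

Call a nonnegative sequence $(z_j)$ *negligible* if, for each $\delta>0$, there is a $\delta$-small sequence $(w_j)$ such that a.s. $z_j\le w_j$ for all large $j$. A negligible sequence satisfies

$$z_j\to0\text{ in probability},\qquad z_j=o(\sqrt{\log j})\text{ a.s.},\qquad\sum_{j\le J}z_j^2=o(J)\text{ a.s.} \tag{3.1}$$

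Finite sums of negligible sequences are negligible. If $(w_j)$ is $\delta$-small, then $\sum_{i<j}(3/4)^{j-1-i}w_i$ is $4\delta$-small by the Cauchy–Schwarz inequality. It follows that finite nonnegative variables $D_j$ form a negligible sequence whenever

$$D_{j+1}\le\tfrac34D_j+z_j\quad\text{for all large }j\text{ a.s., with }(z_j)\text{ negligible}. \tag{3.2}$$

**LEMMA 2.** *Let $M_j(k)=2^{-j/2}\max_{n\le2^j}|Q_kS_n|$.*

(i) *The sequence $(M_j(k))_j$ is $C\tau_k$-small, where $C$ is an absolute constant.*

(ii) *Almost surely, $(\log n)^{-1}\sum_{i\le n}\bar\varepsilon_i\otimes\bar\varepsilon_i\to\Sigma$ in trace norm.*

**PROOF.** (i) On replacing $\varepsilon_i$ by $Q_k\varepsilon_i$, we may take $k=0$. Doob's inequality gives $EM_j(0)^2\le4\tau_0^2$. The law of the iterated logarithm gives $\limsup M_j(0)^2/\log j\le2\tau_0^2$.

For the third requirement put $T_j=2^{-j/2}\max_{2^{j-1}<n\le2^j}|S_n-S_{2^{j-1}}|$. Then $M_j(0)\le2^{-j/2}|\varepsilon_1|+\sum_{i\le j}2^{(i-j)/2}T_i$, and so

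$$\sum_{j\le J}M_j(0)^2\le C\Big(|\varepsilon_1|^2+\sum_{j\le J}T_j^2\Big).$$

Define $T_j'$ like $T_j$, with each error in the $j$th block replaced by the centered version of $\varepsilon_i1\{|\varepsilon_i|\le2^{j/2}\}$. We have

$$\sum_j2^jP(|\varepsilon_1|>2^{j/2})<\infty,\qquad 2^{j/2}E|\varepsilon_1|1\{|\varepsilon_1|>2^{j/2}\}\to0 .$$

Therefore $T_j-T_j'\to0$ a.s. For i.i.d. centered vectors $\eta_i$,

$$E|\eta_1+\dots+\eta_n|^4\le nE|\eta_1|^4+3n^2(E|\eta_1|^2)^2 .$$

Doob's inequality now gives $ET_j'^2\le4\tau_0^2$ and $\sup_jET_j'^4<\infty$. The $T_j'$ are independent, so Kolmogorov's strong law yields $\limsup J^{-1}\sum_{j\le J}T_j^2\le4\tau_0^2$ a.s.

(ii) For the finite-dimensional vectors $P_k\varepsilon_i$, the assertion is Lemma 5(ii) of Wei (1987) with $A_n=I$ and $\delta_n=0$. Moreover, $\sum_{2^{j-1}<i\le2^j}|Q_k\bar\varepsilon_i|^2\le2M_j(k)^2$. By (i),

$$\limsup(\log n)^{-1}\sum_{i\le n}|Q_k\bar\varepsilon_i|^2\le C\tau_k^2\quad\text{a.s.}$$

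The trace norm of $x\otimes y$ is $|x||y|$. Bound the cross terms by the Cauchy–Schwarz inequality and let $k\to\infty$. □

The next lemma gives preliminary estimates with no rate of convergence in terms of the number of observations. The experiment that produces them will be run so slowly that its cost is immaterial.

**LEMMA 3.** *There is a sequential pilot experiment, not depending on $f$ or the error distribution, whose $i$th level has norm at most $i+1$. After $i$ observations it reports a point $\tilde\theta$, a radius $\rho\ge1/i$, an integer $m$ that is nondecreasing in $i$, and finite-rank operators $\tilde B$ and $A$. If $f$ is regular, then almost surely, as $i\to\infty$,*

$$\rho\to0,\qquad|\tilde\theta-\theta|=o(\rho), \tag{3.3}$$

$$\|P_k(\tilde B-B)\|\to0\quad\text{for each fixed }k, \tag{3.4}$$

$$m\to\infty,\qquad\|BA-P_m\|\to0,\qquad\|A\|\to\|B^{-1}\|. \tag{3.5}$$

**PROOF.** Initially $\rho=1$ and the other reported quantities are zero. They change only at the ends of stages $l=1,2,\dots$. Fix a dense sequence $g_1,g_2,\dots$ in $H$ with $|g_a|\le a$.

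In stage $l$, take $(la)^6$ observations at $g_a$ for $a=1,2,\dots$. Stop at the first $a$ whose mean response has norm at most $2l^{-2}$, and put $\tilde\theta=g_a$ and $\rho=1/l$.

The probability that test $(l,a)$ is made and its mean error exceeds $l^{-2}$ in norm is at most $\tau_0^2l^{-2}a^{-6}$. Almost surely this happens for only finitely many pairs. Infinitely many $g_a$ have $|f(g_a)|\le l^{-2}$, so every search ends, and $|f(\tilde\theta)|\le3l^{-2}$ for large $l$. By (1.3) and then (1.2), $|\tilde\theta-\theta|=O(l^{-2})$. This proves (3.3).

Next let $\mathscr N_l$ be a finite $1/2$-net in the unit sphere of $P_lH$. For each $v\in\mathscr N_l$, take $l^6\#\mathscr N_l$ observations at $\tilde\theta+v/l$, with mean response $y(v)$. Chebyshev's inequality, the Borel–Cantelli lemma and (1.2) give

$$\max_{v\in\mathscr N_l}|ly(v)-Bv|\to0\quad\text{a.s.}$$

The operators $T$ with $T=TP_l$ form a separable space. From a fixed dense sequence in it, choose the first $\tilde B$ that minimizes $\max_v|ly(v)-\tilde Bv|$ to within $1/l$. Then

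$$\|\tilde B-BP_l\|\le2\max_{v\in\mathscr N_l}|(\tilde B-B)v|\to0. \tag{3.6}$$

Since $P_kB$ has finite rank, $\|P_kBQ_l\|\to0$ as $l\to\infty$. This proves (3.4).

Finally, suppose that some $A'=P_lA'P_{m+1}$ with rational matrix entries satisfies $\|\tilde BA'-P_{m+1}\|<1/(m+1)$. In that case replace $A$ by the first such $A'$ and increase $m$ by one. Otherwise keep $m$ and $A$. For each fixed $k$, (3.6) gives $\tilde BP_lB^{-1}P_k\to P_k$ in norm, so $m\to\infty$. At a stage where $A$ is replaced,

$$\|BA-P_m\|\le m^{-1}+\|\tilde B-BP_l\|\,\|B^{-1}\|\,(1+\|BA-P_m\|).$$

Hence $\|BA-P_m\|\to0$. Since $\|B^{-1}P_m\|\to\|B^{-1}\|$, (3.5) follows. □

## 4. A Venter-type scheme with adaptive directions and its asymptotic properties

Let $\Gamma_1,\Gamma_2,\dots$ be a list of solvers. By inserting trivial solvers, we may assume that $\Gamma_a$ has length at most $a$.

The gain $A$ of Lemma 3 is nearly optimal for the first $m$ coordinates of the response, but it leaves the others uncontrolled. We correct those with a solver each time the sample size doubles. To preserve the constant in (1.6), the average cost of a correction must tend to zero.

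This is possible because two inadequate estimates of $Bu$ complement each other. The pilot gives the leading coordinates accurately, uniformly in $u$, by (3.4). A weak probe in the direction $u$ gives the remaining coordinates, because the errors have little variance there. We do not know how weak the probe may be, so we try increasing strengths and check each result.

The procedure runs in epochs $j=1,2,\dots$, and we write $N=2^j$. Its *main* observations are numbered separately, with levels $x_n$, responses $y_n$ and errors $\varepsilon_n$. Take $x_1=x_2=0$ and carry the level $0$ into the first epoch. Epoch $j$ has four steps.

*Step 1.* If $j$ is a power of 2, take the next pilot observation. Let $\tilde\theta,\rho,m,\tilde B,A$ be the current pilot report, and put $P=P_m$ and $Q=Q_m$. If the level carried into the epoch is within $\rho$ of $\tilde\theta$, it becomes $x_{N+1}$. Otherwise reset $x_{N+1}=\tilde\theta$.

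*Step 2.* Take the main observations with $N<n\le2N$, using

$$x_{n+1}=x_n-n^{-1}Ay_n. \tag{4.1}$$

Denote the provisional value produced at $n=2N$ by $x^-$. With sums over $N<n\le2N$, put

$$\bar y=N^{-1}\sum y_n,\qquad b=Q\bar y,\qquad\hat\tau_k^2=N^{-1}\sum|Q_ky_n|^2 .$$

Let $v=b/|b|$ if $b\ne0$, and $v=e_1$ otherwise. Let $r$ be the point of $[1/j,j]$ nearest to $\sqrt N|b|$.

*Step 3.* Put $T=\lceil2\log_2j\rceil$. For $1\le t\le T$ define

$$s_t=2^tr,\qquad\ell_t=\lceil4^{-t}\sqrt N\rceil,\qquad c_t=|\bar y|+s_t\ell_t^{-1/2},\qquad k_t=\min\{k:\hat\tau_k\le s_t^2\}.$$

A *measurement* of a vector $u$ in the unit ball, at strength $t$, consists of $\ell_t$ pairs of observations at $x^-\pm c_tu$. Its value $z(u)$ is the mean difference within pairs, divided by $2c_t$.

Arrange the trials $(a,t)$, $1\le a\le t\le T$, in increasing order of $a+t$, breaking ties by $a$. In trial $(a,t)$, run $\Gamma_a$ on $v$. Measure each question $u_i$ at strength $t$ and answer it by

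$$P_{k_t}\tilde Bu_i+Q_{k_t}z(u_i). \tag{4.2}$$

When the solver returns $u$, make one more measurement at strength $t$. Accept $u$ if

$$|u|\le2\|A\|\quad\text{and}\quad\big|Q\{|u|\,z(u/|u|)-v\}\big|\le1/4. \tag{4.3}$$

Stop at the first acceptance. If there is none, put $u=0$.

*Step 4.* Carry the level $x^+=x^--|b|u$ into the next epoch.

We reserve $a+1$ measurements for each trial $(a,t)$. Observations that are not needed are taken at $x^-$ and discarded. The timetable of all observations is therefore deterministic, and Step 3 takes $O(\sqrt N)$ observations. All observations count toward the cost. At any time, the estimate of $\theta$ is the most recently used main level.

**THEOREM 2.** *Suppose that $f$ is regular and that some $\Gamma_a$ solves its derivative $B$. Suppose that the errors are i.i.d. with mean zero and finite second moment. Then this procedure satisfies (1.4)–(1.6).*

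**PROOF.** Let $\Gamma_{a_*}$ solve $B$ with tolerance $\delta_0$. Constants $C$ are nonrandom and may depend on $B,\tau_0,a_*,\delta_0$. Terms $o(1)$ tend to zero a.s. as $j\to\infty$, uniformly within the epoch. Pathwise inequalities are asserted a.s. for all large $j$. We attach the subscript $j$ to quantities of epoch $j$ when needed.

*(a) The main observations.* Define the deviation from the procedure with known $B$ by

$$\Delta_n=B(x_n-\theta)+\bar\varepsilon_{n-1}.$$

In this part, $\Delta_{2N+1}$ is computed from $x^-$. Put

$$\Delta=\Delta_{N+1},\qquad\alpha=|\Delta|,\qquad\beta=\max_{N\le n\le2N}|\bar\varepsilon_n|,\qquad\beta_Q=\max_{N\le n\le2N}|Q\bar\varepsilon_n|.$$

Step 1 and (3.3) give $\alpha\to0$. Also $\beta=O((\log j/N)^{1/2})$ a.s.

Let $R_n=f(x_n)-B(x_n-\theta)$ and $G=BA-P$, so that $\|G\|\to0$. We have

$$y_n=\Delta_n+R_n+\varepsilon_n-\bar\varepsilon_{n-1}=\Delta_n+R_n+n(\bar\varepsilon_n-\bar\varepsilon_{n-1}). \tag{4.4}$$

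Substitution in (4.1) and summation give

$$\Delta_{n+1}=\Delta-\sum_{i=N+1}^n\frac{P\Delta_i}{i}+W_n, \tag{4.5}$$

where

$$W_n=(Q-G)(\bar\varepsilon_n-\bar\varepsilon_N)-\sum_{i=N+1}^n\frac{G\Delta_i+BAR_i}{i}.$$

Note that $\sum_{N<i\le2N}i^{-1}<0.7$.

Suppose that $|\Delta_i|\le4\alpha+9\beta$ for $N<i\le n$. Then (1.2) gives $|R_i|\le o(1)(\alpha+\beta)$ for these $i$. Hence $|W_n|\le2\beta_Q+o(1)(\alpha+\beta)$, and

$$|\Delta_{n+1}|\le3.8\alpha+8.3\beta+o(1)(\alpha+\beta)\le4\alpha+9\beta .$$

By induction these bounds hold throughout the epoch.

Write $O(w)$ for any term of norm at most $C\beta_Q+o(1)(\alpha+\beta)$. With $W_n=0$, the solution of (4.5) is $\Delta_{n+1}=Q\Delta+(N/n)P\Delta$. The actual solution differs from this by at most $\max|W_n|/0.3$. Thus

$$\Delta_n=Q\Delta+\frac N{n-1}P\Delta+O(w),\qquad N<n\le2N+1. \tag{4.6}$$

The average of $\varepsilon_n$ over the epoch is $2\bar\varepsilon_{2N}-\bar\varepsilon_N$. Hence the average of $\varepsilon_n-\bar\varepsilon_{n-1}$ has norm at most $4\beta$, and its image under $Q$ has norm at most $4\beta_Q$. The average of the leading term in (4.6) has norm between $\alpha/2$ and $\alpha$. Averaging (4.4), we obtain

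$$b=Q\Delta+O(w),\qquad|\bar y|\le C(\alpha+\beta),\qquad\alpha\le C(|\bar y|+\beta). \tag{4.7}$$

Finally, the maximum of $|f(x_n)|$ over the epoch tends to zero. The strong law therefore gives $\hat\tau_k\to\tau_k$ for each $k$. Both sequences decrease in $k$ and $\tau_k\downarrow0$, so

$$\sup_k|\hat\tau_k-\tau_k|\to0\quad\text{a.s.} \tag{4.8}$$

*(b) The measurements.* By the definitions in Step 3,

$$(Cj)^{-1}N^{-1/4}\le s_t\ell_t^{-1/2}\le Cj^5N^{-1/4}.$$

Together with (4.7), this gives $c_t\to0$ and $|x^--\theta|\le Cc_t$, uniformly in $t$. By (1.2), uniformly for $|u|\le1$,

$$z(u)=Bu+\xi+o(1),\qquad\xi=(c_t\ell_t)^{-1}\sum\varepsilon_i'. \tag{4.9}$$

Here $\varepsilon_1',\varepsilon_2',\dots$ are the half-differences of the errors in all scheduled pairs, and the sum is over the $\ell_t$ consecutive pairs of the measurement. The $\varepsilon_i'$ are i.i.d. with covariance $\Sigma/2$. The variable $\xi$ is defined whether or not the measurement is needed.

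Let $\mathscr G_j$ be the $\sigma$-field generated by all errors preceding Step 3 of epoch $j$. The quantities $s_t,c_t,k_t$ are $\mathscr G_j$-measurable. Since $c_t\ell_t\ge s_t\ell_t^{1/2}$,

$$E(|Q_{k_t}\xi|^2\mid\mathscr G_j)\le\tau_{k_t}^2/s_t^2. \tag{4.10}$$

Let $M_j'(k)$ be the maximum of $N^{-1/4}|Q_k\sum_{i\le n}\varepsilon_i'|$ over the indices $n$ scheduled through epoch $j$. There are at most $C2^{j/2}$ such indices, so $(M_j'(k))_j$ is $C\tau_k$-small by Lemma 2. Since $c_t\ell_t\ge rN^{1/4}$, every measurement of the epoch satisfies

$$|Q\xi|\le2M_j'(m)/r. \tag{4.11}$$

*(c) Some trial is accepted.* Put $\delta_1=\min\{\delta_0/3,\,1/(18\|B^{-1}\|)\}$. For $a_*\le t\le T$, let $F_t$ be the event that one of the $a_*+1$ measurements reserved for trial $(a_*,t)$ has $|Q_{k_t}\xi|>\delta_1$. These events are conditionally independent given $\mathscr G_j$. By (4.10),

$$P(F_t\mid\mathscr G_j)\le C\tau_{k_t}^2/s_t^2\le C/s_t^2. \tag{4.12}$$

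Fix $\delta\in(0,1)$, and choose $k_*$ with $\tau_{k_*}\le\delta^2/2$. By (4.8) and (3.5), for large $j$,

$$s_t\ge\delta\quad\text{implies}\quad k_t\le k_*\le m\ \text{ and }\ \tau_{k_t}\le2s_t^2. \tag{4.13}$$

For large $j$, both $\|P_{k_*}(\tilde B-B)\|$ and the term $o(1)$ in (4.9) are at most $\delta_1$.

Suppose that trial $(a_*,t)$ is reached, that $s_t\ge\delta$, and that $F_t$ does not occur. Every answer (4.2) is then within $3\delta_1\le\delta_0$ of the correct value. The returned vector satisfies (2.1), and so $|u|\le\frac98\|B^{-1}\|\le2\|A\|$. The second expression in (4.3) is at most $1/8+2\delta_1|u|\le1/4$. Hence the trial is accepted.

Since $s_T\ge j$, (4.12) gives $P(F_T)\le Cj^{-2}$. By the Borel–Cantelli lemma, some trial is accepted in every sufficiently late epoch.

*(d) Contraction.* Let $u$ be the accepted vector, whichever solver produced it. By (4.3) and (3.5), $|Bu|\le\kappa$, where $\kappa=3\|B\|\|B^{-1}\|$. By (4.3), (4.9) and (4.11),

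$$|Q(Bu-v)|\le\tfrac14+o(1)+CM_j'(m)/r.$$

We also have $|b|/r\le N^{-1/2}+|b|/j$, and $M_j'(m)/j\to0$ a.s.

Put $\Delta^+=B(x^+-\theta)+\bar\varepsilon_{2N}$. By (4.6),

$$\Delta^+=\tfrac12(\Delta+Q\Delta)-|b|Bu+O(w).$$

Since $|b|v=b=Q\Delta+O(w)$, it follows that

$$|\Delta^+|\le\tfrac12|\Delta|+(\kappa+\tfrac12)|Q\Delta|+O(w),$$

$$|Q\Delta^+|\le\tfrac14|Q\Delta|+O(w)+CN^{-1/2}M_j'(m).$$

Define the norm $|x|_j=|x|+(4\kappa+2)|Q_{m_j}x|$. The last two inequalities give

$$|\Delta^+|_j\le\tfrac12|\Delta|_j+O(w)+CN^{-1/2}M_j'(m). \tag{4.14}$$

These norms are nonincreasing in $j$, because $m_j$ is nondecreasing.

A late reset in Step 1 can only decrease the norm of the deviation. Indeed, $\rho\ge1/j$, so $\bar\varepsilon_N=o(\rho)$. By (3.3), the deviation has norm at least $\rho/C$ before a reset and norm $o(\rho)$ after it.

Put $D_j=\sqrt N|\Delta_{N+1}|_j$. Since $\sqrt2/2<3/4$, (4.14) yields

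$$D_{j+1}\le\tfrac34D_j+C\{M_{j+1}(m_j)+M_j'(m_j)\}+o(1)M_{j+1}(0).$$

For any fixed $k$ and $\eta>0$, the terms after $\frac34D_j$ are eventually at most

$$C\{M_{j+1}(k)+M_j'(k)\}+\eta M_{j+1}(0).$$

This sequence is $C(\tau_k+\eta)$-small. Those terms are therefore negligible, and by (3.2) so is $D_j$. From (4.6) and (4.7) we conclude that

$$\sqrt N\max_{N<n\le2N}|\Delta_n|\quad\text{and}\quad r_j\quad\text{are negligible}. \tag{4.15}$$

*(e) The cost of Step 3.* An idle pair contributes $2|x^--\theta|^2$ to the trace of the cost. A pair used at strength $t$ contributes at most

$$2|x^--\theta|^2+2c_t^2\le C(\alpha+\beta)^2+4s_t^2/\ell_t .$$

There are $O(\sqrt N)$ pairs in the epoch, and $(\alpha+\beta)^2=O(\log j/N)$ a.s. by (4.15). The terms involving $\alpha+\beta$ therefore have a finite sum over all epochs. It remains to bound

$$\mathscr E_j=\sum(a+1)s_t^2,$$

where the sum is over the trials actually run. If the search ends no later than trial $(a_*,t)$, then

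$$\mathscr E_j\le\sum_{a+t'\le a_*+t}(a+1)4^{t'}r^2\le Cs_t^2. \tag{4.16}$$

Fix $\delta\in(0,1)$; the constants below do not depend on it. Consider epochs with $T\ge a_*$. Let $t_0$ be the least $t\ge a_*$ with $s_t\ge\delta$. Then $t_0\le T$ and

$$s_{t_0}\le2\delta+2^{a_*}r_j. \tag{4.17}$$

Let $t_1$ be the first $t\in[t_0,T]$ for which $F_t$ does not occur, or $T$ if there is none. Put $Z_j=s_{t_1}^21\{t_1\ge t_0+4\}$. By part (c) and (4.16),

$$\mathscr E_j\le C(s_{t_0}^2+Z_j)\quad\text{for all large }j.$$

For $t\ge t_0+4$, the event $\{t_1=t\}$ implies the four distinct events $F_{t_0},F_{t-3},F_{t-2},F_{t-1}$. For $q=1,2$, conditional independence and (4.12) give

$$E(Z_j^q\mid\mathscr G_j)\le P(F_{t_0}\mid\mathscr G_j)\sum_ts_t^{2q}\min(1,Cs_t^{-6})\le CP(F_{t_0}\mid\mathscr G_j).$$

The last inequality holds because $s_t$ doubles with $t$.

The case $q=2$ and the martingale strong law show that $\sum_{j\le J}\{Z_j-E(Z_j\mid\mathscr G_j)\}=o(J)$ a.s. The case $q=1$, with (4.12) and (4.13), gives $E(Z_j\mid\mathscr G_j)\le Cs_{t_0}^2$ for large $j$. By (4.15) and (4.17),

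$$\limsup_JJ^{-1}\sum_{j\le J}\mathscr E_j\le C\delta^2\quad\text{a.s.}$$

Letting $\delta\to0$ along a sequence shows that Step 3 contributes $o(J)$ to the cost of the first $J$ epochs.

*(f) Conclusion.* In the first $J$ epochs the pilot takes $O(\log J)$ observations. By Lemma 3 they cost $O((\log J)^3)$. The $n$th main observation occurs at the deterministic time $n+O(\sqrt n)$, and

$$x_n-\theta=-B^{-1}\bar\varepsilon_{n-1}+B^{-1}\Delta_n .$$

By (4.15) and (3.1), $\sqrt n\Delta_n\to0$ in probability, and almost surely

$$|\Delta_n|=o((\log\log n/n)^{1/2}),\qquad\sum_{i\le n}|\Delta_i|^2=o(\log n).$$

The central limit theorem and the law of the iterated logarithm for $S_n$ now give (1.4) and (1.5). Lemma 2(ii) and the Cauchy–Schwarz inequality give (1.6) for the main observations. All other observations add $o(\log n)$ in trace norm. □

**REMARK 3.** The limits hold for each fixed $f$ and error distribution, and no uniformity is claimed. The pilot is an exhaustive search, so the scheme shows what is attainable but is not a practical prescription. The ordering of the trials follows the idea of universal search in Levin (1973). Mårtensson (1985) used a search through a dense family of controllers for adaptive stabilization.

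## 5. Necessity of solvability and the dichotomy for the cost

We now show that any procedure with a sublinear order of cost contains a sufficient family of solvers.

**THEOREM 3.** *For an arbitrary class $\mathscr B$ of bounded invertible operators on $H$, the following are equivalent.*

(i) *One procedure satisfies (1.4)–(1.6) for every regular $f$ with derivative in $\mathscr B$ and all i.i.d. centered errors with finite second moment.*

(ii) *There are a procedure and positive numbers $\gamma_n=o(n)$ such that, when the errors vanish, $\operatorname{tr}K_n=O(\gamma_n)$ for every regular $f$ with derivative in $\mathscr B$. The implied constant may depend on $f$.*

(iii) *The class $\mathscr B$ is solvable.*

**PROOF.** Theorem 2 shows that (iii) implies (i). Taking $\gamma_n=\log(n+1)$ shows that (i) implies (ii). Assume (ii), and fix a countable dense subset $\mathscr C$ of $H$ with an enumeration.

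We define a solver for each finite string $h$ of responses in $\mathscr C$, each $c\in\mathscr C$, each rational $\rho>0$ and each integer $d\ge1$. Given $v$, it continues the procedure from the history $h$ for $d$ steps, supplying responses as follows.

- At a level that has already been used, it repeats the response given at the first use.
- At a new level $X$, it asks the question $(X-c)/|X-c|$ and receives $z$. It supplies the first $y\in\mathscr C$ within $\rho/d$ of $|X-c|z-\rho v$. If $|y|\le\rho/16$, it exits and returns $(X-c)/\rho$.

If no exit occurs, it returns $0$. This family is countable. Suppose that no member solves some $B\in\mathscr B$.

Consider a run whose answers have errors at most $1/d$, and put $\theta'=c+\rho B^{-1}v$. At each new level,

$$|y-B(X-\theta')|\le\frac{|X-c|+\rho}{d}\le\frac{|X-\theta'|+\rho(1+\|B^{-1}\|)}{d}. \tag{5.1}$$

Let $d$ exceed a sufficiently large constant depending only on $B$. Then (5.1) and $|y|\le\rho/16$ imply $|B(X-\theta')|\le\rho/8$, which is (2.1) for the returned vector. Since the solver does not solve $B$, there must be a unit vector $v$ and such a run with no exit. In that run $|y|>\rho/16$ at every new level, and (5.1) gives

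$$|X-\theta'|\ge c_B\rho,\qquad|y-B(X-\theta')|\le C_B|X-\theta'|/d. \tag{5.2}$$

Here $c_B=1/(32(\|B\|+1))$, and $C_B$ depends only on $B$.

We construct histories $h_t$ of lengths $n_t$, each extending its predecessor, and nonempty open balls $O_t$ with radii tending to zero and $\overline{O_t}\subset O_{t-1}$. We start from the empty history and $O_0=H$. For every $\theta\in O_t$ we require

$$\sum_{i\le n_t}|X_i-\theta|^2>t\gamma_{n_t}. \tag{5.3}$$

We also require, for each level $X$ first used at a time in $(n_{t-1},n_t]$ and its response $y$,

$$|y-B(X-\theta)|<\frac{|X-\theta|}{2t\|B^{-1}\|}. \tag{5.4}$$

Given $h_{t-1}$ and $O_{t-1}$, choose $c$ and $\rho$ so that $O_{t-1}$ contains the ball of radius $2\rho\|B^{-1}\|$ about $c$. Let $h_t$ be the history produced by a run with no exit of the solver indexed by $(h_{t-1},c,\rho,d)$.

The strict inequalities (5.4) at earlier stages show that no earlier level lies in $O_{t-1}$. Every earlier level is therefore at distance at least $\rho\|B^{-1}\|\ge c_B\rho$ from $\theta'$. By (5.2), the left side of (5.3) at $\theta'$ is at least $n_tc_B^2\rho^2$. Since $\gamma_n=o(n)$, both (5.3) and (5.4) hold at $\theta'$ when $d$ is large enough. These are finitely many strict inequalities, so they hold on a small ball $O_t$ about $\theta'$. This completes the induction.

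Let $\theta$ be the common point of the balls. At each level used in the construction, define $f$ to be the response supplied there. Elsewhere put $f(x)=B(x-\theta)$. This changes a linear function on a countable set not containing $\theta$, so $f$ is Borel and $f(\theta)=0$.

By (5.4), $|f(x)|\ge|x-\theta|/(2\|B^{-1}\|)$ for all $x$, which gives (1.3). Each stage involves finitely many levels, so (5.4) also gives (1.2). Thus $f$ is regular with derivative $B$. Applied to $f$ without errors, the procedure reproduces the histories $h_t$, and (5.3) contradicts (ii). □

**COROLLARY.** *Suppose that $U^{-1}BU\in\mathscr B$ whenever $B\in\mathscr B$ and $U$ is orthogonal. Then the conditions of Theorem 3 hold if and only if $\mathscr B\subset\mathscr S$. When they fail, condition (ii) already fails for linear response functions.*

**PROOF.** Sufficiency follows from Theorem 1(i). Necessity and the last assertion follow from Theorem 1(ii) with zero errors. □

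**REMARK 4.** In Theorem 3(ii) the sequence $\gamma_n$ must not depend on $f$. A cost of $o(n)$ with no common rate is attainable for every regular $f$: take the $i$th pilot observation at time $2^i$, and use the level $\tilde\theta$ at all other times.
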